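# An Impossibility Result for Supervised Learning in Exponential Families, and Where It Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohban, Ishwar, Orten, Karl and Saligrama showed that, at fixed Bayes error, two Gaussian classes in $\mathbb R^d$ cannot be learned better than a coin toss from $n=o(d)$ samples. We determine how far this phenomenon reaches among $d$-parameter exponential families. Say that a family with log-partition function $\Lambda$ has *index* $\lambda$ if $e^{-\Lambda/\lambda}$ is Lipschitz, with any constant. We prove that in every such family, at Bayes error exactly $\epsilon$, every classifier has worst case error at least
$$\tfrac12-C\,\epsilon^{-4/\lambda}\log(1/\epsilon)\sqrt{n/d},$$
where $C$ is universal. Families on finite alphabets, sub-Gaussian families and Poisson models have every index. Up to a universal constant in the sample size, none of them beats chance sooner than the Gaussian model. When separation is measured by the $J$-divergence, the Gaussian learning curve is an upper bound for all regular families, with constant one. The index cannot be dropped, and its critical order is $1/\log d$. Above it, $d^{1-o(1)}$ samples are always necessary. Below it, a rotation invariant family can be learned from a number of samples that does not depend on $d$.

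## I. Introduction

High dimensional data are seldom Gaussian. A tomographic scanner records Poisson counts, genotypes and documents are discrete, and network models have strongly dependent coordinates. The usual models for such data are exponential families with many parameters, fitted from few labeled examples. It is natural to ask whether some of these models make the shortage of labels less damaging than others.

Rohban et al. [1] isolated the effect of that shortage by holding the Bayes error fixed while the dimension grows. For Gaussian classes and $n/d\to0$, they proved that the minimax error tends to $1/2$, and that escaping this limit requires prior knowledge about the parameter. They expected similar behavior in more complex problems, but cautioned that their proof might not extend to non-Gaussian ones. That proof uses rotational symmetry to compute a Bayes rule exactly. A general exponential family has no symmetry, no product structure and no usable normal approximation when $n\ll d$.

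We prove three results.

1. **Impossibility.** The coin toss limit holds in every family whose index is bounded below. The bound is nonasymptotic and involves no norm, variance or condition number of the model. The prior knowledge needed to escape it is worth order $d$ bits.
2. **Extremality of the Gaussian model.** Among light tailed families, the Gaussian one needs the fewest samples to beat chance, up to a universal constant and uniformly in Bayes errors below $1/4$. A version for the $J$-divergence has the sharp constant.
3. **The end of the phenomenon.** It fails for the variance-gamma family with small shape parameter. This example and the first result locate the transition at index of order $1/\log d$.

## II. Related results from VC theory and minimax statistics

In an exponential family the Bayes rule is a halfspace in the sufficient statistic. Empirical risk minimization therefore has excess error $O(\sqrt{d/n})$ [3]. The matching distribution-free lower bounds [2], [3] use specially built distributions, so they say nothing about a learner who is told the family.

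Long [4] and Balcan and Long [5] proved $\Omega(d/\epsilon)$ lower bounds for learning noiseless halfspaces to error $\epsilon$ under uniform and log-concave marginals. Devroye, Mehrabian and Reddad [6] found the minimax rate of density estimation for Ising and Gaussian graphical models, using packings tailored to each. Such bounds keep the loss away from zero. They do not show that the error is close to $1/2$ while the Bayes error is small. Statements of that strength are available for Gaussian classes [1], [7], [8]. We know of none for general exponential families.

Our proofs borrow several ideas. Conjugate priors and their integration by parts identity come from Diaconis and Ylvisaker [9]. Deriving concentration from the Prékopa–Leindler inequality is due to Maurey [10] and Bobkov and Ledoux [11], and Lemma 1 is an instance of their method. Comparing covariances of exponential tilts with the volume of a polar body is Klartag's argument [12]. The new ingredients are the choice of center in Lemma 2 and the two-stage prior built around it.

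## III. Problem Formulation

**Exponential family class conditional densities:** Let $\mu$ be a probability measure on a space $\mathcal X$. Let $T:\mathcal X\to\mathbb R^d$ have mean zero and nonsingular covariance under $\mu$. Put
$$\Lambda(\theta)=\log\int e^{\langle\theta,T\rangle}d\mu\in[0,\infty],\qquad dP_\theta=e^{\langle\theta,T\rangle-\Lambda(\theta)}d\mu .$$
We assume that the family is *regular*, meaning that $\{\Lambda<\infty\}$ is open. The label $Y$ is uniform on $\{-1,+1\}$, and $X$ has law $P_{\theta_Y}$ given $Y$.

**Index:** The family *has index* $\lambda>0$ if $e^{-\Lambda/\lambda}$ is Lipschitz on $\mathbb R^d$, where $e^{-\infty}=0$. The Lipschitz constant is arbitrary and may depend on $d$. Since $\Lambda\ge0$, a family of index $\lambda$ also has every smaller index.

**Constant difficulty parameter sets:** Fix a *center* $\theta_0$ with $\Lambda(\theta_0)<\infty$, and consider the pairs $\theta_{\pm1}=\theta_0\pm u$. Write $b(u)$ for their Bayes error, and define
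$$\phi_\theta(u)=\Lambda(\theta+u)+\Lambda(\theta-u)-2\Lambda(\theta),\qquad \phi=\phi_{\theta_0}.$$
The Bhattacharyya coefficient of the two classes is $e^{-\phi(u)/2}$, so
$$b(u)\le\tfrac12e^{-\phi(u)/2}.\tag{1}$$
For $0<\epsilon<1/2$ let
$$\Theta(\theta_0,\epsilon)=\{u:\phi(u)<\infty,\ b(u)=\epsilon\}.$$
This set meets every ray from the origin. For the Gaussian location family it is, after rescaling, the set $\Theta_{\rm Sphere}$ of [1].

**Supervised rules and error probabilities:** A classifier $\hat y$ is a measurable function of a test point and of a training set $\mathcal T_n$ of $n\ge1$ iid labeled samples. It may use the family, the center and $\epsilon$. Let $r(u)$ be its error probability averaged over $\mathcal T_n$, and let $P_e(n,\Theta,\hat y)=\sup_{u\in\Theta}r(u)$.

**Goal:** We seek lower bounds on $P_e$ that depend on the family only through $d$ and $\lambda$.

## IV. Main Results

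Throughout, logarithms are natural and
$$M=M(\epsilon,\lambda)=2\cdot10^6\,\epsilon^{-4/\lambda}\log(1/\epsilon).$$

**Theorem 1.** *For every $d$-parameter family of index $\lambda$ and every $\epsilon\in(0,1/2)$ there is a center $\theta_0$ such that, for all $n$ and all classifiers,*
$$P_e\big(n,\Theta(\theta_0,\epsilon),\hat y\big)\ \ge\ \frac12-3M\sqrt{\frac nd}.$$

**Corollary 1.** *Fix $\epsilon$, and take any sequence of $d$-parameter families with indices $\lambda_d$. Suppose that either*

- *$\inf\lambda_d>0$ and $n/d\to0$, or*
- *$\lambda_d\log d\to\infty$ and $n\le d^{1-\delta}$ for some fixed $\delta>0$.*

*Then, for any sequence of classifiers, the worst case error over pairs with Bayes error $\epsilon$ has limit inferior at least $1/2$.*

**Corollary 2.** *In the setting of Theorem 1, suppose that $\Theta(\theta_0,\epsilon)$ is the union of $K$ sets, on each of which some classifier has error at most $\eta$. Then*
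$$\eta\ \ge\ \frac12-3M\sqrt{\frac nd}-\sqrt{\frac{M\log K}{2d}}.$$

The next result needs no index. Let $J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$. For two Gaussians with a common covariance, this is the squared Mahalanobis distance.

**Theorem 2.** *Take any regular family, any center and any $\alpha>0$. Let $\mathcal T_n$ contain exactly $n/2$ samples from each class. There is a prior for $U$, not depending on $n$, such that the predictive distributions $q_\pm=\mathbb E[P_{\theta_0\pm U}\mid\mathcal T_n]$ satisfy*
$$\mathbb E\,J(P_{\theta_0+U},P_{\theta_0-U})=\alpha^2,\qquad \mathbb E\,J(q_+,q_-)\le\frac{n\alpha^4}{n\alpha^2+4d}.$$
*For the Gaussian location family this prior is Gaussian, and $\mathbb E\,J(q_+,q_-)=n\alpha^4/((n+1)\alpha^2+4d)$.*

**Theorem 3.** *For every $d$ and $\lambda\in(0,1]$ there is a rotation invariant $d$-parameter family of index $\lambda$, with $\Lambda(\theta)=-\lambda\log(1-\|\theta\|^2)$ on the open unit ball, that has the following property. For every $n$, one classifier has, at every pair $(\theta_{+1},\theta_{-1})$, error probability at most*
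$$\text{Bayes error}\ +\ \frac4{n+1}+2\lambda(\log d+6).$$

Section VI contains the proofs.

## V. Discussion

Where $\Lambda$ is finite, the gradient of $e^{-\Lambda/\lambda}$ has norm $\lambda^{-1}\|\nabla\Lambda\|e^{-\Lambda/\lambda}$. Also, $\Lambda$ grows at least linearly, since it is strictly convex with its minimum at $0$. This makes the index easy to check.

- **Light tails.** Suppose that $\int e^{a\|T\|^p}d\mu<\infty$ for some $a>0$ and $p>1$. By Young's inequality and convexity, $\Lambda$ and $\nabla\Lambda$ grow at most polynomially, so the family has every index. This covers sub-Gaussian statistics and every log-linear model on a finite set, including all Ising, Potts and exponential random graph models.
- **Counts and scales.** The Poisson family has $|\Lambda'|\le C(1+\Lambda)$, so it has every index. The gamma family with shape $a$ has $e^{-\Lambda/a}=(1-\theta)_+e^\theta$, so it has index $a$.
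- **Unknown covariances.** For centered Gaussians on $\mathbb R^p$ with precision matrix $A$, we have $e^{-2\Lambda}=\det(A)\,e^{p-\operatorname{tr}A}$. The index is $1/2$, and $d=p(p+1)/2$.
- **Combinations.** Having index $\lambda$ is preserved by products and by restricting $\theta$ to a subspace. Poisson log-linear models and Gaussian graphical models are therefore covered.

Combined with the VC upper bound, Corollary 1 settles the sample complexity at fixed index. The minimax error tends to $1/2$ when $n/d\to0$, and to $\epsilon$ when $n/d\to\infty$. So no such model improves on the order of the distribution-free sample size. Corollary 2 plays the role of the Haar measure result of [1]: with $n=o(d)$, beating chance by a fixed margin takes order $d$ bits of side information about $u$.

For a family with every index, we may take $\lambda=4\log(1/\epsilon)$. Theorem 1 then bounds the advantage over a coin toss by a universal multiple of $\log(1/\epsilon)\sqrt{n/d}$. To compare with the Gaussian model, let $Q$ be the normal tail function and $s=Q^{-1}(\epsilon)$. When $d\to\infty$ and $n/d\to\gamma>0$, the error formula in [1] shows that the sample mean rule has limiting error
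$$Q\left(\frac{s^2\sqrt\gamma}{\sqrt{1+s^2\gamma}}\right).$$
For $\epsilon\le1/4$ we have $s^2\asymp\log(1/\epsilon)$, so this advantage is of order $\min\{1,\log(1/\epsilon)\sqrt\gamma\}$. Theorem 1 is thus sharp up to its constant, and the model of [1] is essentially the most favorable light tailed one. With $\alpha=2s$, the limit of the bound in Theorem 2 is exactly four times the square of the argument of $Q$.

The center in Theorem 1 cannot be arbitrary. Let $T$ be uniform on the unit sphere with a tiny probability and $0$ otherwise. At center $0$, a small Bayes error forces $u$ to be huge, and one nonzero sample reveals its direction. For a related reason Theorem 2 does not imply Theorem 1: a large mean $J$-divergence may be carried by rare events.

Theorem 3 shows that the expectation expressed in [1] fails without some hypothesis. If $\lambda_d\log d\to0$, its classifier attains the Bayes error whenever $n\to\infty$, however slowly. It uses no sparsity and no preferred direction. If instead $\lambda_d\log d\to\infty$, Corollary 1 says that every family needs $d^{1-o(1)}$ samples to beat chance by a fixed margin.

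## VI. Proofs

Write $|\cdot|$ for volume and $S^\circ$ for the polar of $S$. A variable $V$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2\sigma^2/2}$ for all real $s$. We use the following known facts.

- **(F1)** Prékopa–Leindler [11]. Let $0<t<1$. If nonnegative functions satisfy $h((1-t)v+tv')\ge f(v)^{1-t}g(v')^t$ for all $v,v'$, then $\int h\ge(\int f)^{1-t}(\int g)^t$.
- **(F2)** Brascamp–Lieb [11], [13]. For a density proportional to $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, and for locally Lipschitz $f$, we have $\operatorname{Var}f\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$.
- **(F3)** Bourgain–Milman, with Kuperberg's constant [14]. A symmetric convex body satisfies $|S||S^\circ|\ge\pi^d/d!\ge(\pi/d)^d$.
- **(F4)** Grünbaum's inequality [15]. A closed halfspace containing the mean of a log-concave density has probability at least $1/e$.
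- **(F5)** The information bound of [16]. If $h(U,a)$ is $\sigma^2$-sub-Gaussian with mean $1/2$ for every fixed $a$, then $|\mathbb Eh(U,W)-1/2|\le\sqrt{2\sigma^2I(U;W)}$ for any random $W$.
- **(F6)** Let $U$ have density proportional to $e^{-V}$ on an open convex set containing $0$, with $V$ smooth and convex. Then $\mathbb E\langle U,\nabla V(U)\rangle\le d$, with equality if $V\to\infty$ at the boundary. This follows by integrating by parts along rays.

### A. Proof of Theorem 1

The plan is to find a symmetric prior with three properties. The training set carries little information about the parameter. The error of every fixed rule concentrates at $1/2$. And the Bayes error is small with substantial probability. A conjugate prior gives the first two, but it can be confined by steep growth of $\phi$ before the classes separate. We therefore choose the center by an extremal principle, and tilt the conjugate prior at random to push it outward.

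Let $F_u=P_{\theta_0+u}\otimes P_{\theta_0-u}$. This is an exponential family in $u$, with statistic $T(x)-T(x')$ and log-partition function $\phi$. Let $R_u$ be the law of one labeled sample. Its Fisher information is $\frac12\nabla^2\phi(u)$, and
$$\mathrm{KL}(R_u\|R_0)=\tfrac12\big(\langle u,\nabla\phi(u)\rangle-\phi(u)\big).\tag{2}$$

**Lemma 1.** *Consider an exponential family with natural parameter $v$, log-partition function $\psi$ and expectations $\mathbb E_v$. Let $m>0$, and let $\nu$ be a probability density equal to $e^{-m\psi}$ times a log-concave function. For every bounded $g$,*
$$\int(\mathbb E_ve^g)^{-m}\,d\nu\le\exp\Big(-m\int\mathbb E_vg\,d\nu\Big).\tag{3}$$
*If $g$ is $\sigma^2$-sub-Gaussian for every $v$, then $v\mapsto\mathbb E_vg$ is $(\sigma^2/m)$-sub-Gaussian under $\nu$.*

*Proof.* Let $p_v$ denote the densities, and put $\bar v=(1-t)v+tv'$. By Hölder's inequality,
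$$e^{\psi(\bar v)-(1-t)\psi(v)-t\psi(v')}=\int p_v^{1-t}p_{v'}^t\le\big(\mathbb E_ve^{-tg/(1-t)}\big)^{1-t}\big(\mathbb E_{v'}e^g\big)^t.$$
The form of $\nu$ then gives
$$\nu(\bar v)\ge\Big[\nu(v)\big(\mathbb E_ve^{-tg/(1-t)}\big)^{-m}\Big]^{1-t}\Big[\nu(v')\big(\mathbb E_{v'}e^g\big)^{-m}\Big]^t.$$
Apply (F1) and take logarithms. Since $g$ is bounded, as $t\to0$ we obtain
$$0\ge tm\int\mathbb E_vg\,d\nu+O(t^2)+t\log\int(\mathbb E_ve^g)^{-m}d\nu,$$
which proves (3). For the last claim, apply (3) to $-sg/m$, and note that $(\mathbb E_ve^{-sg/m})^{-m}\ge\exp(s\mathbb E_vg-s^2\sigma^2/(2m))$. ∎

We now choose the center. Put $L=2\log(1/\epsilon)$ and $S(\theta)=\{u:\phi_\theta(u)\le L\}$. The function $\phi_\theta$ is the log-Laplace transform of a symmetric vector with nonsingular covariance. It is therefore even, convex and coercive, and $S(\theta)$ is a symmetric convex body.

**Lemma 2.** *There is a center $\theta_0$ such that, with $S=S(\theta_0)$, the set $D_x=S(\theta_0+x)\cap S(\theta_0-x)$ satisfies, for every $x\in S$,*
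$$D_x\subseteq2S,\qquad |D_x|\ge\big(16\,e^{L/\lambda}\big)^{-d}|S|.$$

*Proof.* Let $\ell$ be a Lipschitz constant of $e^{-\Lambda/\lambda}$. If
$$\|u\|\le\ell^{-1}\big(1-e^{-L/(2\lambda)}\big)e^{-\Lambda(\theta)/\lambda},$$
then $\Lambda(\theta\pm u)\le\Lambda(\theta)+L/2$, so $u\in S(\theta)$. Hence
$$\Phi(\theta)=|S(\theta)|\,e^{d\Lambda(\theta)/\lambda}$$
has a positive infimum on $\{\Lambda<\infty\}$. Choose $\theta_0$ with $\Phi(\theta_0)\le2\inf\Phi$.

Fix $x\in S$, and write $A=S(\theta_0+x)$ and $B=S(\theta_0-x)$. From $\Phi(\theta_0+x)\Phi(\theta_0-x)\ge\Phi(\theta_0)^2/4$ we get
$$|A||B|\ge\tfrac14e^{-d\phi(x)/\lambda}|S|^2\ge\tfrac14e^{-dL/\lambda}|S|^2.$$
For $a\in A$ and $a'\in B$, convexity gives
$$\Lambda\Big(\theta_0\pm\frac{a+a'}2\Big)\le\tfrac12\Lambda(\theta_0+x\pm a)+\tfrac12\Lambda(\theta_0-x\pm a').$$
Adding the two sign choices yields $\phi((a+a')/2)\le\phi(x)+L\le2L$. As $\phi$ is convex and $\phi(0)=0$, it follows that $\frac12(A+B)\subseteq2S$. In particular $D_x\subseteq2S$.

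The convolution $1_A*1_B$ is even and log-concave, so its maximum is its value $|D_x|$ at the origin. It has integral $|A||B|$ and is supported in $4S$. Thus $|D_x|\ge|A||B|/(4^d|S|)$, and the claim follows. ∎

Next we define the prior. Let $\beta=10^{-6}e^{-2L/\lambda}$, so that $M=L/\beta$. Take $m\ge d/L$ and put $N=m\beta\ge d/M$. For $z\in\mathbb R^d$ define the density
$$\rho_z(u)=\exp\big(\langle z,u\rangle-m\phi(u)-\Psi(z)\big)\,1_{3S}(u),$$
where $\Psi$ normalizes. The function $\Psi$ is even, smooth and strictly convex. Its gradient is the mean of $\rho_z$, and its Hessian $\Gamma(z)$ is the covariance of $\rho_z$.

Draw $Z$ from the density $w\propto e^{-\beta\Psi}$, and then draw $U$ from $\rho_Z$. The law $\Pi_m$ of $U$ is symmetric.

**Lemma 3.** *Under $\Pi_m$ the following hold.*

*(a) $\mathbb E\langle U,\nabla\phi(U)\rangle\le2d/N$.*

*(b) For every fixed rule $a:\mathcal X\to\{-1,+1\}$, its error probability $e_a(U)$ has mean $1/2$ and is $1/(4N)$-sub-Gaussian.*

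*(c) If $f$ is bounded and locally Lipschitz on $\{\phi<\infty\}$, and $\langle(\nabla^2\phi)^{-1}\nabla f,\nabla f\rangle\le G$ almost everywhere, then $\operatorname{Var}f(U)\le2G/N$.*

*Proof.* (a) Apply (F6) first to $\rho_Z$ and then to $w$:
$$m\,\mathbb E\langle U,\nabla\phi(U)\rangle\le d+\mathbb E\langle Z,\nabla\Psi(Z)\rangle\le d+d/\beta\le2d/\beta.$$

(b) The mean is $1/2$ because $e_a(-u)=1-e_a(u)$. Moreover, $e_a(u)$ is the $F_u$-expectation of
$$g(x,x')=\tfrac12 1\{a(x)=-1\}+\tfrac12 1\{a(x')=+1\},$$
which is $\frac18$-sub-Gaussian by Hoeffding's lemma. Lemma 1, for the family $F_u$ and the prior $\rho_z$, shows that $e_a(U)$ is $1/(8m)$-sub-Gaussian given $Z=z$.

The densities $\rho_z$ themselves form an exponential family, with log-partition function $\Psi$. Lemma 1, for this family and the prior $w$, shows that $\mathbb E[e_a(U)\mid Z]$ is $1/(8m\beta)$-sub-Gaussian. By conditioning on $Z$ the two constants add, and their sum is at most $1/(4N)$.

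(c) By (F2), $\operatorname{Var}(f\mid Z)\le G/m$. The function $\bar f(z)=\int f\rho_z$ has gradient $\operatorname{Cov}_{\rho_z}(f,U)$. By Cauchy–Schwarz,
$$\langle\Gamma(z)^{-1}\nabla\bar f,\nabla\bar f\rangle\le\operatorname{Var}(f\mid Z=z)\le G/m.$$
Applying (F2) to $w$ gives $\operatorname{Var}\bar f(Z)\le G/(m\beta)$. The law of total variance finishes the proof. ∎

**Lemma 4.** *There is $m\ge d/L$ with $\Pi_m(b<\epsilon)=1/4$.*

*Proof.* First take $m=d/L$. Call $z$ *bad* if the mean $x=\nabla\Psi(z)$ lies in $S$. We show that bad $z$ are rare.

Fix a bad $z$, and let $u\in D_x$. By Lemma 2, $x\pm u\in3S$. Also
$$\phi(x+u)+\phi(x-u)-2\phi(x)=\phi_{\theta_0+x}(u)+\phi_{\theta_0-x}(u)\le2L.$$
Hence $\sqrt{\rho_z(x+u)\rho_z(x-u)}\ge e^{-d}\rho_z(x)$. By Cauchy–Schwarz the left side has integral at most one in $u$, so $|D_x|\le e^d/\rho_z(x)$.

Since $\log\rho_z$ is concave, Jensen's inequality bounds $-\log\rho_z(x)$ by the differential entropy of $\rho_z$. That entropy is at most $\frac12\log\big((2\pi e)^d\det\Gamma(z)\big)$. Together with Lemma 2, this gives
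$$\det\Gamma(z)\ge(2\pi e^3)^{-d}|D_x|^2\ge\big(512\pi e^3e^{2L/\lambda}\big)^{-d}|S|^2.$$
The map $\nabla\Psi$ is injective, has Jacobian $\det\Gamma$, and sends the bad set into $S$. Therefore
$$|\{z\text{ bad}\}|\le\big(512\pi e^3e^{2L/\lambda}\big)^d/|S|.\tag{4}$$

On the other hand, $w$ is spread out. Its maximum is at $0$. For $z\in\frac d{3\beta}S^\circ$ we have $\Psi(z)\le\Psi(0)+d/\beta$, so $w(z)\ge e^{-d}w(0)$. Since $w$ integrates to one,
$$\sup w\le(3e\beta/d)^d/|S^\circ|.\tag{5}$$
Multiplying (4) and (5) and using (F3),
$$\Pr(Z\text{ bad})\le\big(1536\,e^4\beta\,e^{2L/\lambda}\big)^d\le0.1.$$
If $z$ is not bad, some closed halfspace contains the mean of $\rho_z$ and misses $S$. By (F4), $\Pr(U\notin S)\ge0.9/e>1/4$. By (1), $b(u)<\epsilon$ outside $S$. Thus $\Pi_{d/L}(b<\epsilon)>1/4$.

Now increase $m$ with $\beta$ fixed. The function $e^{-\beta\Psi}$ is continuous and monotone in $m$, so its integral is continuous in $m$. The joint density of $(Z,U)$ is then pointwise continuous in $m$, and Scheffé's lemma shows that $\Pi_m(b<\epsilon)$ is continuous.

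By convexity and Lemma 3(a), $\mathbb E\phi(U)\le2d/N\to0$ as $m\to\infty$. So $U\to0$ in probability. Since $b$ is continuous and $b(0)=1/2$, we get $\Pi_m(b<\epsilon)\to0$. The intermediate value theorem completes the proof. ∎

We can now finish the proof of the theorem. Fix $m$ as in Lemma 4, and a classifier with error function $r$. By (2) and Lemma 3(a),
$$I(U;\mathcal T_n)\le n\,\mathbb E\,\mathrm{KL}(R_U\|R_0)\le nd/N.$$
Lemma 3(b) and (F5) then give
$$\mathbb E\,r(U)\ge\frac12-\sqrt{\frac{I(U;\mathcal T_n)}{2N}}\ge\frac12-\frac{\sqrt{nd/2}}N.\tag{6}$$

It remains to pass from $\Pi_m$ to the surface where the Bayes error is exactly $\epsilon$. Let $\eta=P_e(n,\Theta(\theta_0,\epsilon),\hat y)$, and define
$$f(u)=\begin{cases}(r(u)-\eta)_+,&b(u)<\epsilon,\\-(r(u)-\eta)_+,&b(u)\ge\epsilon.\end{cases}$$
Any segment joining the two regions contains a point with $b=\epsilon$, and $f$ vanishes there. So $f$ is locally Lipschitz. Almost everywhere, its gradient is $0$ or $\pm\nabla r$.

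Now $r(u)$ is the probability of an event under $R_u^{\otimes(n+1)}$. The Cramér–Rao inequality gives
$$\langle(\nabla^2\phi)^{-1}\nabla r,\nabla r\rangle\le\frac{n+1}2\,r(1-r)\le\frac n4.$$
By Lemma 3(c), $\operatorname{Var}f\le n/(2N)$. Each of the events $f\ge0$ and $f\le0$ has probability at least $1/4$, so $(\mathbb Ef)^2\le4\operatorname{Var}f$. Hence
$$\mathbb E\,r(U)-\eta\le\mathbb E|f|\le\sqrt{5\operatorname{Var}f}\le\sqrt{5n/(2N)}.\tag{7}$$
Combining (6) and (7) with $N\ge d/M$ and $M\ge1$,
$$\eta\ge\frac12-\Big(\frac M{\sqrt2}+\sqrt{\frac{5M}2}\Big)\sqrt{\frac nd}\ge\frac12-3M\sqrt{\frac nd}.\qquad∎$$

### B. Proof of Corollary 1

The pairs with Bayes error $\epsilon$ include those given by $\Theta(\theta_0,\epsilon)$. In the first case $M$ is bounded, and in the second $M=d^{o(1)}$. In both cases $M\sqrt{n/d}\to0$. ∎

### C. Proof of Corollary 2

Let $r_1,\dots,r_K$ be the error functions of the $K$ classifiers. Put $r=\min_jr_j$, and let $j(u)$ be the first minimizing index. Then $r\le\eta$ on $\Theta(\theta_0,\epsilon)$. Also, $r$ is locally Lipschitz and satisfies the same gradient bound almost everywhere, so (7) holds.

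The rule used at $U$ is a function of $(\mathcal T_n,j(U))$. This pair has mutual information at most $nd/N+\log K$ with $U$. Thus (6) holds after subtracting a further $\sqrt{\log K/(2N)}$. ∎

### D. Proof of Theorem 2

Here let $N=2d/\alpha^2$, $k=n/2$ and $m=N+k$. Take the prior proportional to $e^{-N\phi}$. By regularity, $\phi\to\infty$ at the boundary of its domain, so (F6) gives $\mathbb E\langle U,\nabla\phi(U)\rangle=d/N$. Since $J(P_{\theta_0+u},P_{\theta_0-u})=2\langle u,\nabla\phi(u)\rangle$, the first identity follows.

Let $\Delta$ be the sum of $T$ over the positive samples minus its sum over the negative ones. The posterior is $\nu_\Delta\propto e^{\langle u,\Delta\rangle-m\phi(u)}$. Its reflection is $\nu_{-\Delta}$, which has the same normalizing constant. As $\mathbb E[\Delta\mid U]=k\nabla\phi(U)$,
$$\mathbb E\,\mathrm{KL}(\nu_\Delta\|\nu_{-\Delta})=2\,\mathbb E\langle U,\Delta\rangle=2kd/N.\tag{8}$$
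These expectations exist, because under $F_u$ the negative part of $\langle u,T(x)-T(x')\rangle$ has mean at most $1/e$.

Apply (3) to the family $F_u$, the prior $\nu_{-\Delta}$ and a bounded function $g(x,x')=g_+(x)+g_-(x')$. By the Donsker–Varadhan inequality, the logarithm of the left side of (3) is at least
$$-m\int\log\mathbb E_ue^g\,d\nu_\Delta-\mathrm{KL}(\nu_\Delta\|\nu_{-\Delta}).$$
Averaged over $\nu_\Delta$, the two marginals of $F_u$ are $(q_+,q_-)$. Averaged over $\nu_{-\Delta}$, they are $(q_-,q_+)$. Using Jensen's inequality on each factor of $\mathbb E_ue^g$, we obtain
$$\Big(\int g_+\,dq_--\log\int e^{g_+}dq_+\Big)+\Big(\int g_-\,dq_+-\log\int e^{g_-}dq_-\Big)\le\frac{\mathrm{KL}(\nu_\Delta\|\nu_{-\Delta})}m.$$
The supremum of the left side over $g_\pm$ is $J(q_+,q_-)$. By (8),
$$\mathbb E\,J(q_+,q_-)\le\frac{2kd}{N(N+k)}=\frac{n\alpha^4}{n\alpha^2+4d}.$$

In the Gaussian case $\phi(u)=\|u\|^2$. The predictive distributions are normal, with means $\theta_0\pm\hat u$ and covariance $(1+\frac1{2m})I$. Here $\mathbb E\|\hat u\|^2=\frac d{2N}-\frac d{2m}$. Substituting into $J=4\|\hat u\|^2/(1+\frac1{2m})$ gives the stated value. ∎

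### E. Proof of Theorem 3

We use the variance-gamma model [17], with its mixing variable observed. Under $\mu$, let $\tau$ be gamma with shape $\lambda$ and rate $1/2$. Given $\tau$, let $W\sim\mathcal N(0,\tau I_d)$. Put $X=(\tau,W)$ and $T=W$.

Then $e^{-\Lambda/\lambda}=(1-\|\theta\|^2)_+$, which is Lipschitz. Under $P_\theta$, the variable $\tau$ is gamma with shape $\lambda$ and rate $t=(1-\|\theta\|^2)/2$. Given $\tau$, we have $W\sim\mathcal N(\tau\theta,\tau I)$.

Let $B_a$ be the law with density $\lambda s^{\lambda-1}a^{-\lambda}$ on $(0,a)$. Given $1\le k\le1/\lambda$ samples from $P_\theta$, let $(\tau^*,W^*)$ be the one with the largest $\tau$, and put $\hat\theta=W^*/\tau^*$. Define the estimate $\hat P$ by
$$\tau\sim B_{\tau^*},\qquad W\mid\tau\sim\mathcal N(\tau\hat\theta,\tau I).$$
We bound the total variation distance $\mathrm{TV}(\hat P,P_\theta)$ in two parts.

*The law of $\tau$.* By scaling we may take $t=1$. As $\Gamma(1+\lambda)\le1$, the gamma density is at least $\lambda s^{\lambda-1}e^{-s}$. Its distance from $B_1$ is therefore at most $\int(1-e^{-s})\,dB_1\le\lambda$. In particular $\Pr(\tau^\lambda\le v)\le v+\lambda$ for $v\in[0,1]$.

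Next, $\mathrm{TV}(B_a,B_1)=(1-a^\lambda)_++(1-a^{-\lambda})_+$. At $a=\tau^*$ the two terms satisfy
$$\mathbb E\big(1-(\tau^*)^\lambda\big)_+\le\int_0^1\min(1,v+\lambda)^k\,dv\le\lambda+\frac1{k+1},$$
$$\mathbb E\big(1-(\tau^*)^{-\lambda}\big)_+\le\lambda\,\mathbb E\tau^*\le k\lambda^2\le\lambda.$$
This part contributes at most $3\lambda+1/(k+1)$.

*The law of $W$ given $\tau$.* We have $\hat\theta-\theta=\xi/\sqrt{\tau^*}$, with $\xi$ standard normal and independent of $\tau^*$. The two conditional laws are thus at distance at most $\min(1,\|\xi\|\sqrt{\tau/\tau^*})$. Under $\hat P$, the variable $(\tau/\tau^*)^\lambda$ is uniform on $(0,1)$. By Jensen's inequality, this part contributes at most
$$\int_0^1\min\big(1,\sqrt d\,v^{1/(2\lambda)}\big)\,dv\le(1-d^{-\lambda})+2\lambda\le\lambda\log d+2\lambda.$$

Now let $n_y$ be the number of training samples in class $y$. Estimate that class from its first $\min(n_y,\lfloor1/\lambda\rfloor)$ samples, and arbitrarily if $n_y=0$. The expected distance is at most
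$$\mathbb E\frac1{n_y+1}+\lambda(\log d+6)\le\frac2{n+1}+\lambda(\log d+6).$$
The likelihood ratio rule built from the two estimates has excess error at most the sum of the two distances [3, Ch. 2]. This gives the stated bound. ∎

## VII. Concluding Remarks

The coin toss limit of [1] does not depend on Gaussian symmetry. It holds in every exponential family of fixed index, and up to a constant the Gaussian model is the best light tailed case. The limit can fail when the index is small compared with $1/\log d$, even without any sparsity.

Three questions remain open. The constant in Theorem 1 is very large, and we do not know whether the Gaussian model is exactly extremal for error probability, as Theorem 2 suggests. We have not determined the best exponent in the factor $\epsilon^{-4/\lambda}$. Finally, a small index allows a family to escape but does not guarantee it, and we have not characterized the families that do.
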